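\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Wcal}{\mathcal W}
\numberwithin{equation}{section}

\begin{document}
\title[The shape of bad events in spatial ALOHA]{The shape of bad events in spatial slotted ALOHA:\\ a Wulff construction for large thresholds and near-optimal load}
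\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider slotted ALOHA with Poisson transmitters on a torus of side $n$ in dimension $d\ge2$. A message is delivered if the total power at its location is at most $\kappa$. The path-loss function is bounded, radially non-increasing and of finite range. The intensity of attempts is $(1-\delta)\kappa$, where $\delta\downarrow0$ and $\kappa\delta^2\to\infty$. This regime contains the throughput-optimal access probability.

We study the event that a fixed fraction of the throughput of a fixed number of slots is lost. We determine its logarithmic probability to surface order, with a surface tension given by a variational formula. Conditionally on the event, the lost messages and the surplus attempts asymptotically fill a region that solves an isoperimetric problem. In the plane, all slots but at most one are almost entirely jammed or almost entirely free. In the remaining slot, the jammed region is a disc, a strip or the complement of a disc. The error terms vanish as $n$ and $\kappa$ tend to infinity, at arbitrary relative speeds. The main tool is a contour estimate with an asymptotically sharp constant, which uses no symmetry between the phases, no correlation inequality and no mixing property.
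\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Introduction}

In slotted ALOHA, each participant of a network tosses a coin to decide whether to transmit in a given time slot. In the interference-based model of K\"onig and Kwofie \cite{KK23}, the messages of a slot are delivered if at most $\kappa$ of them are sent. These authors prove large-deviation principles for the throughput and ask what causes a \emph{bad event}, that is, an atypically low throughput. At the optimal access probability, their answer is that there were too many attempts.

Their model has no space, so all messages of a slot share one fate. In an extended network, interference is local, and the question acquires a second half: \emph{where} are the additional attempts made, and where are messages lost? The losses might be scattered over the network, or a whole region might be cut off. A large-deviation principle on the volume scale cannot settle this, since it does not distinguish one macroscopic region from many moderately large ones.

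We answer the question for large thresholds and loads just below the threshold. The conditioned network behaves like a liquid in contact with its vapour. It separates into a \emph{free} phase, where the traffic is typical and almost every message is delivered, and a \emph{jammed} phase, where the traffic is slightly higher and almost every message is lost. The interface has a positive surface tension, and the jammed region minimizes its perimeter. In statistical mechanics, a result of this kind is called a \emph{Wulff construction}.

In this regime, the paper provides
\begin{enumerate}
\item[(a)] the surface-order term in the logarithmic probability of the bad event, including its constant,
\item[(b)] the macroscopic shape of the bad event, and the amount and location of the surplus traffic,
\item[(c)] a Peierls estimate that is sharp enough for (a) and (b), although it requires no control of correlations inside the phases.
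\end{enumerate}

Sections~\ref{sec-model} and~\ref{sec-quant} set up the model. Section~\ref{sec-results} contains the results, and Section~\ref{sec-lit} relates them to earlier work. We analyse the variational problem in Section~\ref{sec-var}, prove the contour estimate in Section~\ref{sec-contour}, and deduce the results in Section~\ref{sec-cond}.

\subsection{Description of the model}\label{sec-model}

Fix $d\ge2$ and a \emph{path-loss function} $J\colon\R^d\to[0,\infty)$. We assume that $J(x)$ is a bounded, non-increasing, right-continuous function of $|x|$, that it vanishes for $|x|\ge1$, and that $\int J=1$. For a function of finite range, the last two conditions only fix the units.

The network occupies the torus $T_n=(\R/n\Z)^d$, $n\in\N$, and we observe it during a fixed number $N$ of slots.

\medskip\noindent{\bf Access rule:} The attempts of each slot form a Poisson point process $X$ on $T_n$ with intensity $\lambda$, independently over the slots.

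\medskip\noindent{\bf Success rule:} The attempt at $x\in X$ is successful if and only if
\[
\sum_{y\in X}J(x-y)\le\kappa .
\]

As in \cite{KK23}, one should think of $\lambda=bp$, where $b$ measures the density of participants and $p$ is the access parameter. The success rule says that the signal-to-interference ratio $J(0)/\sum_{y\ne x}J(x-y)$ is at least $J(0)/(\kappa-J(0))$. If $J$ is constant on the open unit ball, it bounds the number of attempts near $x$. This is the spatial form of Scenario (IB) in \cite{KK23}. The successful attempts are then the vertices of a random geometric graph whose degree lies below a threshold.

We write
\begin{equation}\label{param}
\lambda=(1-\delta)\kappa,\qquad \beta=\kappa\delta^2,
\end{equation}
and assume that $\delta>0$ is small and $\beta$ is large. The mean received power is then close to the threshold in relative terms, but many standard deviations below it. The parameter $\beta$ will act as an inverse temperature.

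\subsection{Quantities and questions of interest}\label{sec-quant}

Let $A_n$ be the number of attempts and $S_n$ the number of successes in all $N$ slots. In our regime, $\E[S_n]=(1-o(1))\kappa Nn^d$ by Chebyshev's inequality. For $v\in(0,1)$, the bad event that a fraction $v$ of this throughput is lost is
\[
B_n(v)=\{S_n\le(1-v)\kappa Nn^d\}.
\]
We want to know its probability and the typical configuration under $\P(\,\cdot\mid B_n(v))$. To describe configurations, we divide the torus of each slot into unit cubes, called \emph{cells}. We write $A(i)$ and $S(i)$ for the numbers of attempts and successes in the cell $i$.

Macroscopic regions are subsets $D$ of $\T=\{1,\dots,N\}\times(\R/\Z)^d$. Their volume $|D|$ and perimeter $\Per(D)$ are summed over the slots, and $nD$ is the dilation of $D$ in space. Put
\[
\Pcal_N(v)=\min\{\Per(D)\colon D\subset\T,\ |D|=Nv\}.
\]
We call the minimizers \emph{optimal regions}.

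\subsection{Our results}\label{sec-results}

\subsubsection{Large deviations to surface order}

We first need the volume-order rate. It depends on $\kappa$ and $\lambda$.

\begin{lemma}[Volume order]\label{lem-volume}
Fix $N\in\N$ and $\eps\in(0,\frac12)$. If $\delta$ and $1/\beta$ are small enough, then
\[
I(v)=-\lim_{n\to\infty}\frac1{Nn^d}\log\P(B_n(v))
\]
exists for $v\in[\eps,1-\eps]$, is affine on this interval, and satisfies $|I(v)-\beta v/2|\le\eps\beta$.
\end{lemma}

The next term involves the \emph{surface tension}
\begin{equation}\label{tau}
\tau=\inf_{L\in\N}\ \inf_{g}\ \frac1{2L^{d-1}}\int_{\R\times[0,L)^{d-1}}\big(g(x)^2-\1\{J*g(x)\ge1\}\big)\,\d x .
\end{equation}
Here $g\colon\R^d\to\R$ ranges over the bounded measurable functions that are $L$-periodic in $x_2,\dots,x_d$ and equal $\1\{x_1>0\}$ for all sufficiently large $|x_1|$. The constant $\tau$ depends only on $d$ and $J$. By Lemma~\ref{lem-tau}, it is positive and finite.

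\begin{theorem}[Surface order]\label{thm-surface}
Fix $N\in\N$, $v\in(0,1)$ and $\eps>0$. There is $\eps_0>0$ such that, whenever $\delta$, $1/\beta$ and $1/n$ are at most $\eps_0$,
\[
\Big|\log\P(B_n(v))+Nn^dI(v)+\tau\,\Pcal_N(v)\,\beta n^{d-1}\Big|\le\eps\beta n^{d-1}.
\]
\end{theorem}

Lemma~\ref{lem-volume} is proved in Section~\ref{sec-adjust}, and Theorem~\ref{thm-surface} in Sections~\ref{sec-lower} and~\ref{sec-upper}.

\begin{remark}[Interpretation]
Changing the intensity from $\lambda$ to $\lambda+\kappa\delta g$ costs an entropy of about $\frac\beta2\int g^2$ and jams the set $\{J*g\ge1\}$. In the bulk, the cheapest way to jam is $g=1$, at the price $\beta/2$ per unit volume. Formula \eqref{tau} is the least additional price per unit area of a boundary.\hfill$\Diamond$
\end{remark}

\begin{remark}[Order of the limits]
No relation between $n$ and $\kappa$ is assumed. In particular, we may let $n\to\infty$ first. It is then essential that $I(v)$ is the exact rate at the given $\kappa$ and $\lambda$, since any error per unit volume would exceed the surface term. This is the main difficulty of the proof. We do not prove that $\eps$ can be sent to zero at fixed $\kappa$.\hfill$\Diamond$
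\end{remark}

\subsubsection{Optimal $p$}

Our regime contains the load that an operator would choose.

\begin{lemma}[Optimal load]\label{lem-opt}
If $\lambda_*=bp_*$ maximizes the expected throughput, then $\kappa-\lambda_*\sim\|J\|_2\sqrt{\kappa\log\kappa}$ as $\kappa\to\infty$. Hence $\delta\to0$ and $\beta\sim\|J\|_2^2\log\kappa$.
\end{lemma}

See Section~\ref{sec-opt} for the proof.

\subsubsection{Conditioning on a low throughput}

We now describe how the bad event happens.

\begin{theorem}[Shape of the bad event]\label{thm-shape}
Fix $N\in\N$, $v\in(0,1)$ and $\eps>0$. There is $\eps_0>0$ such that, whenever $\delta$, $1/\beta$ and $1/n$ are at most $\eps_0$, the following holds with probability at least $1-\e^{-\eps_0\beta n^{d-1}}$ under $\P(\,\cdot\mid B_n(v))$.

There is an optimal region $D$ such that all but $\eps n^d$ cells $i$ satisfy
\begin{equation}\label{shape}
|S(i)-(1-\sigma)\kappa|\le\eps\kappa\qquad\text{and}\qquad|A(i)-\lambda-\sigma(\kappa-\lambda)|\le\eps(\kappa-\lambda),
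\end{equation}
where $\sigma=1$ if at least half of $i$ lies in $nD$, and $\sigma=0$ otherwise. Moreover,
\begin{equation}\label{attempts}
\Big|\frac{A_n}{Nn^d}-\lambda-v(\kappa-\lambda)\Big|\le\eps(\kappa-\lambda).
\end{equation}
\end{theorem}

We prove this in Section~\ref{sec-upper}. By \eqref{attempts}, the cause of the bad event is a surplus of attempts, as in the spaceless model at its optimal parameter. By \eqref{shape}, this surplus is located in $nD$, where it raises the load just to the threshold.

\begin{remark}[The optimal regions]
Let $d=2$ and $u=Nv-\lfloor Nv\rfloor$. On the unit torus, the least perimeter enclosing the area $u$ is
\[
\Pcal_1(u)=\min\big\{2\sqrt{\pi u},\ 2,\ 2\sqrt{\pi(1-u)}\big\}.
\]
The three terms correspond to a disc, a straight strip and the complement of a disc, and there are no other minimizers \cite{HHM99}. Since $\Pcal_1(u)/u$ is strictly decreasing and $\Pcal_1(u)=\Pcal_1(1-u)$, two partially jammed slots are never optimal. Thus $\Pcal_N(v)=\Pcal_1(u)$.

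An optimal region therefore consists of $\lfloor Nv\rfloor$ complete slots and, if $u>0$, of a set in one further slot. That set is a disc for $u<1/\pi$, a strip for $1/\pi<u<1-1/\pi$, and the complement of a disc for $u>1-1/\pi$. In any dimension, the optimal region is a single round ball if $Nv$ is small enough \cite{MJ00}.\hfill$\Diamond$
\end{remark}

\subsection{Literature remarks}\label{sec-lit}

Large deviations of the ALOHA throughput without space are studied in \cite{KK23} and, in continuous time, in \cite{KS22}. For the mean performance of spatial ALOHA, see \cite{BBM06}. Volume-order large deviations for local functionals of Poisson processes are well developed; see \cite{GZ93,HW23}, and \cite{HJKP16} for wireless networks. In a fixed window at high density, \cite{HJKP18} describes bad configurations by an entropy minimization and observes symmetry breaking numerically. Chatterjee and Harel \cite{CH20} show that an excess of edges in a random geometric graph localizes in a clique, whose diameter is the interaction range. We know of no earlier surface-order expansion or macroscopic shape theorem for the throughput.

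The Wulff construction was established for the Ising model in \cite{DKS92,B99,CP00}. The results closest in form to ours are those on Kac potentials in \cite{ABCP96,BBBP97}, where the surface tension is that of a mean-field functional. They rely on the spin-flip symmetry. Bodineau and Presutti \cite{BP03} treat a lattice model without this symmetry by Pirogov--Sinai theory.

In the continuum, phase transitions are known for the Widom--Rowlinson model \cite{R71}, for certain Kac interactions \cite{LMP99}, for saturated interactions \cite{DR26}, and for a specially constructed radial pair potential \cite{O26}. The critical droplet of the planar Widom--Rowlinson model is analysed in \cite{HJKP19}, on a fixed torus in a low-temperature limit. In our model, the jammed phase sits at the discontinuity of the interaction, and we have no cluster expansion for it.

Several ingredients of our proof are borrowed. The coarse graining follows the spirit of \cite{P96,B99}. Section~\ref{sec-var} uses De Giorgi's choice of a good slice and the blow-up method \cite{FM92}. Repairing a configuration by adding a few points is a form of the sprinkling used in \cite{HW23}. The quadratic problem in \eqref{tau} is related to the Gaussian capacities of \cite{AMS14}. In place of Pirogov--Sinai theory we use Lemma~\ref{lem-collage}, which combines Shearer's entropy argument with Matheron's dead-leaves tessellation.

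\section{Analysis of the variational problem}\label{sec-var}

Constants $c,C\in(0,\infty)$ depend only on $d$ and $J$, unless subscripts indicate otherwise. We identify a set of cells with its union. Distances between cells are sup-distances of their indices. The \emph{neighbours} of a cell $i$ are the $3^d$ cells within distance one, including $i$, and they form the set $\Ncal_i$. We fix $c_0>0$ and $r_0$ with $1/r_0\in\N$ such that
\begin{equation}\label{r0}
J(x)\ge c_0\qquad\text{for }|x|_\infty\le2r_0 .
\end{equation}
Each cell splits into \emph{subcubes} of side $r_0$.

\subsection{A non-negative local energy}

A \emph{pair} $(\varphi,\chi)$ on $T_n$ or $\R^d$ consists of a bounded measurable function $\varphi$ and an indicator function $\chi$. It is \emph{admissible} if $J*\varphi\ge1$ on $\{\chi=1\}$. It is \emph{$M$-bounded} if $\|\varphi\|_{L^2(i)}\le M$ for each cell $i$. We put
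\[
F_D(\varphi,\chi)=\frac12\int_D(\varphi^2-\chi),
\]
and omit $D$ if it is the whole torus. For an admissible pair, let $w=J*\chi$ and
\[
e=\tfrac12(\varphi-w)^2+\tfrac12w(1-w)+\chi\,(J*\varphi-1)\ge0 .
\]
Expanding the square gives $\frac12(\varphi^2-\chi)(x)=e(x)+\int J(x-y)a(x,y)\,\d y$, where
\[
a(x,y)=(\varphi(x)-\tfrac12)\chi(y)-\chi(x)(\varphi(y)-\tfrac12).
\]
Since $a$ is antisymmetric, we obtain for bounded $D$
\begin{equation}\label{flux}
F_D(\varphi,\chi)=\int_De+\int_D\int_{D^{\rm c}}J(x-y)a(x,y)\,\d y\,\d x .
\end{equation}
We call the last term the \emph{flux}. For either $\sigma\in\{0,1\}$,
\begin{equation}\label{abound}
|a(x,y)|\le|\varphi(x)-\sigma|+|\chi(x)-\sigma|+|\varphi(y)-\sigma|+|\chi(y)-\sigma| .
\end{equation}

Any $M$-bounded pair can be made admissible. Let $\Delta_i=\sup_i\chi\,(1-J*\varphi)_+\le C_M$ be its \emph{deficit} in the cell $i$, and put $\varphi'=\varphi+\sum_i\Delta_i\1_{\Ncal_i}$. Then $(\varphi',\chi)$ is admissible and $C_M$-bounded, and
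\begin{equation}\label{deficit}
F(\varphi',\chi)\le F(\varphi,\chi)+C_M\sum_i\Delta_i .
\end{equation}
For periodic pairs, the same holds per period.

\begin{lemma}\label{lem-coercive}
For an admissible pair, let $\sigma_i=\1\{\int_i\chi\ge\frac12\}$.
\begin{enumerate}
\item[(a)] If $i$ and $j$ share a face and $\sigma_i\ne\sigma_j$, then $\int_{i\cup j}e\ge c$.
\item[(b)] For each cell $i$, $\int_i\big(|\chi-\sigma_i|+(\varphi-\sigma_i)^2\big)\le C\int_{\Ncal_i}e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For two cubes $U,U'$, let $p(U,U')$ be the probability that $\chi$ takes different values at independent uniform points of $U$ and $U'$. This quantity satisfies the triangle inequality.

If $U,U'$ are subcubes that are equal or share a face, then \eqref{r0} gives $w\ge c_0\int_{U\cup U'}\chi$ and $1-w\ge c_0\int_{U\cup U'}(1-\chi)$ on $U$. Hence $p(U,U')\le C\int_Ue$. Following chains of subcubes, we get $p(i,j)\le C\int_{i\cup j}e$ for cells that are equal or share a face, and $p(i,j)\le C\int_{\Ncal_i}e$ for all $j\in\Ncal_i$.

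In the situation of (a), $p(i,j)\ge\frac14$. For (b), use the three bounds $\int_i|\chi-\sigma_i|\le p(i,i)$, $\int_i|w-\chi|\le\|J\|_\infty\sum_{j\in\Ncal_i}p(i,j)$ and $(\varphi-w)^2\le2e$.
\end{proof}

\begin{lemma}\label{lem-tau}
We have $0<\tau<\infty$.
\end{lemma}

\begin{proof}
The competitor $g=\1\{x_1>0\}$ shows finiteness. For any competitor $g$, apply \eqref{flux} to the pair $(g,\1\{J*g\ge1\})$ on a long piece of the period column. The flux vanishes by periodicity and antisymmetry. So the value of $g$ is the mean integral of $e$ over a column of cells in direction $x_1$. Each such column contains two cells as in Lemma~\ref{lem-coercive}(a).
\end{proof}

\subsection{From the energy to the perimeter}

\begin{lemma}\label{lem-cube}
Let $Q$ be a cube of side $L$, in any orientation. Let $\mathbb H$ be a half-space whose boundary bisects $Q$ parallel to a face, and let $\gamma\in(0,\frac12)$ with $\gamma^2L\ge100$. If an $M$-bounded admissible pair satisfies $\int_Q(|\varphi-\1_{\mathbb H}|+|\chi-\1_{\mathbb H}|)\le\gamma^2L^d$, then
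\[
\int_Qe\ge(\tau-C_M\gamma)L^{d-1}.
\]
\end{lemma}

\begin{proof}
Since $J$ is radial, we may assume that $Q$ is centred and axis-parallel and that $\mathbb H=\{x_1>0\}$. This changes $M$ by at most a constant factor.

Average over the concentric cubes of even side $L'\in[(1-\gamma)L,L-10]$. For one of them, say $Q'$, the integral of $|\varphi-\1_{\mathbb H}|+|\chi-\1_{\mathbb H}|$ over the points within sup-distance $4$ of its boundary is at most $C\gamma L^{d-1}$. By \eqref{abound}, the flux of $Q'$ is at most $C\gamma L^{d-1}+C_ML^{d-2}$, where the second term accounts for the cells near $\{x_1=0\}$. Thus
\[
F_{Q'}(\varphi,\chi)\le\int_Qe+C_M\gamma L^{d-1}.
\]

Restrict the pair to $Q'$, and replace $\chi$ by $\1_{\mathbb H}$ on the cells touching the boundary of $Q'$. Extend the result periodically in $x_2,\dots,x_d$, and by $(\1_{\mathbb H},\1_{\mathbb H})$ for $|x_1|>L'/2$. Deficits occur only in cells $i$ that touch the boundary of $Q'$ or of its periodic copies. There $\Delta_i\le C\int_{\Ncal_i}|\varphi-\1_{\mathbb H}|$, unless $i$ touches $\{x_1=0\}$. So the deficits sum to at most $C_M\gamma L^{d-1}$ per period.

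Now \eqref{deficit} produces a competitor in \eqref{tau}. Therefore $\tau(L')^{d-1}\le\int_Qe+C_M\gamma L^{d-1}$, and the claim follows.
\end{proof}

We use standard facts on sets of finite perimeter \cite{M12}: compactness, convergence of blow-ups to half-spaces on the reduced boundary, and approximation by polyhedral sets in volume and perimeter. We also use that $\Pcal_N$ is continuous, as one sees by adding or removing a suitably placed small cube. A pair on $n\T$ consists of one pair per slot, and $F$ is summed over the slots.

\begin{prop}\label{prop-gamma}
Fix $N$, $v$, $M$ and $\eps>0$.
\begin{enumerate}
\item[(a)] There is $\gamma>0$ such that the following holds for large $n$. Every $M$-bounded admissible pair on $n\T$ with $|(Nn^d)^{-1}\int\chi-v|\le\gamma$ satisfies
\[
F(\varphi,\chi)\ge(\tau\Pcal_N(v)-\eps)n^{d-1}.
\]
If also $F(\varphi,\chi)\le(\tau\Pcal_N(v)+\gamma)n^{d-1}$, then $\int|\chi-\1_{nD}|\le\eps n^d$ for some optimal region $D$.
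\item[(b)] Let $D\subset\T$ be polyhedral. There are $L\in\N$ and functions $g_n$ on $n\T$ with $|g_n|\le L$ that equal $\1_{nD}$ at distance more than $L$ from the boundary of $nD$, such that for large $n$
\[
\frac12\int\big(g_n^2-\1\{J*g_n\ge1\}\big)\le(\tau\Per(D)+\eps)n^{d-1}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
(a) Consider any sequence of $M$-bounded admissible pairs with $n\to\infty$ and $F(\varphi_n,\chi_n)=O(n^{d-1})$. On a torus, $F=\int e$. By Lemma~\ref{lem-coercive}, the union of the cells with $\sigma_i=1$ has perimeter $O(n^{d-1})$, and its indicator is within $o(n^d)$ of both $\varphi_n$ and $\chi_n$ in $L^1$. Along a subsequence, $\varphi_n(n\,\cdot)$ and $\chi_n(n\,\cdot)$ therefore converge in $L^1$ to the indicator of a set $D$ of finite perimeter.

Fix $\gamma\in(0,\frac12)$. At almost every point of the reduced boundary of $D$, consider cubes $Q$ of side $r$, centred there and oriented along the normal. For small $r$, the set $D$ differs in $Q$ from its tangent half-space by a volume of at most $\gamma^2r^d/4$, and its perimeter in $Q$ is at most $(1+\gamma)r^{d-1}$. The Vitali--Morse covering theorem gives finitely many disjoint such cubes with $\sum r^{d-1}\ge(1-2\gamma)\Per(D)$. Apply Lemma~\ref{lem-cube} to their dilations and let $\gamma\downarrow0$. Since $e\ge0$, we get along the subsequence
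\[
\liminf n^{1-d}F(\varphi_n,\chi_n)\ge\tau\Per(D).
\]
If (a) failed, there would be counterexamples with $\gamma\to0$ and $n\to\infty$. A limit set $D$ of these has $|D|=Nv$. As $\tau>0$, the last display contradicts the failure of either assertion.

(b) Take an almost optimal $g$ in \eqref{tau}, and $L$ such that $|g|\le L$ and $g=\1\{x_1>0\}$ for $|x_1|>L$. In the layer of half-width $L$ around each face of $nD$, let $g_n$ be a rigidly moved copy of $g$. Omit a neighbourhood of width $C_DL$ of the $(d-2)$-dimensional edges, so that these layers are disjoint. Elsewhere put $g_n=\1_{nD}$. The integrand is bounded and vanishes at distance more than $L+1$ from the boundary. The edges and the incomplete periods contribute $O(n^{d-2})$.
\end{proof}

\section{Proof of the contour estimate}\label{sec-contour}

This section concerns a single slot. Let $V$ be its set of cells and $P$ the law of $X$, and put $s_i=S(i)/\kappa$. This variable depends only on the configuration in $\Ncal_i$. By \eqref{r0}, a subcube containing a success contains at most $\kappa/c_0$ points. Hence
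\[
0\le s_i\le C .
\]
For $t\in[0,1]$, define the tilted measure and its free energy by
\[
\frac{\d\mu_t}{\d P}=\exp\Big\{\beta n^df_n(t)-\beta t\sum_is_i\Big\},\qquad f_n(t)=-\frac1{\beta n^d}\log\E\big[\e^{-\beta t\sum_is_i}\big].
\]
Let $H$ denote relative entropy. For a law $\nu$ on configurations, we write $\nu(\cdot)$ also for expectations, and $\nu_W$ for the marginal on $W\subset V$. Put
\[
\Phi_t(\nu;W)=\frac1\beta H(\nu_W|P_W)+t\sum_{i\in W}\nu(s_i).
\]
Then
\begin{equation}\label{gibbs}
\Phi_t(\nu;V)=n^df_n(t)+\frac1\beta H(\nu|\mu_t).
\end{equation}

All entropies below are finite. Order the cells of $W$, and let $H_i$ be the increase of the relative entropy when the cell $i$ is added to its predecessors. Since $P$ is a product over cells, convexity shows that this increase can only become smaller if some predecessors are omitted. Therefore
\begin{equation}\label{shearer}
H(\nu_U|P_U)\le\sum_{i\in U}H_i\quad\text{for }U\subset W,\qquad\text{with equality for }U=W .
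\end{equation}
In particular, $\Phi_t(\nu;\cdot)$ is superadditive on disjoint sets.

We choose parameters in the following order:
\begin{itemize}
\item a small tolerance $\zeta>0$;
\item a large even integer $\ell=\ell(\zeta)$, specified in Lemma~\ref{lem-calm}, and $\eta=(\zeta/\ell)^2$;
\item a small mesh $h$ with $1/h\in\N$, specified in Lemma~\ref{lem-cell};
\item finally $\delta$, $1/\beta$ and $1/n$, each below a threshold that depends on the previous choices.
\end{itemize}
Here and in Sections~\ref{sec-phases}--\ref{sec-upper}, $o(1)$ refers to $\delta\to0$, $\beta\to\infty$, uniformly in $n$.

\subsection{From configurations to pairs}

Let $\Xi=(X-\lambda\,\d x)/(\kappa\delta)$ and $Y=J*\Xi$. An attempt at $x$ is successful exactly if $Y(x)\le1$. Divide the cells into \emph{pixels} of side $h$, let $\Pi$ denote averaging over pixels, and put $\psi=\Pi\Xi$. Set $k_0=3^d+1$ and $K=2k_0+6$. A cell $i$ is \emph{tame} if
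\[
\|\psi\|_{L^2(i)}\le K\qquad\text{and}\qquad\xi_i:=\sup_x\Big|\int_iJ(x-y)\big(\Xi(\d y)-\psi(y)\,\d y\big)\Big|\le\eta,
\]
and \emph{wild} otherwise. This depends only on the configuration in $i$. We assign to $X$ the admissible, $(K+1)$-bounded pair
\[
\varphi=\psi\,\1_{\text{tame cells}}+k_0\eta,\qquad\chi=\1\{J*\varphi\ge1\}.
\]

\begin{lemma}\label{lem-cell}
If $h$ is small enough, the following holds.
\begin{enumerate}
\item[(a)] If all neighbours of $i$ are tame, then $s_i\ge\int_i(1-\chi)-\eta$.
\item[(b)] $\log\E\exp\big\{\beta\big(\frac12\int_i\varphi^2+k_0\1\{i\text{ wild}\}\big)\big\}\le C\eta\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $i$ we have $|Y-J*\psi|\le3^d\eta$. Translations are continuous in $L^2$, so for small $h$ the function $J*\psi$ oscillates by at most $\eta$ on each pixel of $i$. Hence $Y<1$ on every pixel of $i$ that meets $\{\chi=0\}$. Counting the points in these pixels gives
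\[
s_i\ge\int_i(1-\chi)(1-\delta+\delta\psi)\ge\int_i(1-\chi)-\delta(1+K).
\]

(b) For any fixed function $g$ on $i$ that is constant on pixels,
\begin{equation}\label{mgf}
\log\E\,\e^{\beta\langle\psi,g\rangle}=\lambda\int_i(\e^{\delta g}-1-\delta g)=\beta\big(\tfrac12\|g\|_2^2+o(1)\big).
\end{equation}
These functions form a space of finite dimension. On its ball of radius $K$, we have $\frac12\|\psi\|_2^2\le\eta+\max_g(\langle\psi,g\rangle-\frac12\|g\|_2^2)$, with $g$ ranging over a finite net. Thus
\[
\E\big[\e^{\beta\|\psi\|_2^2/2};\ i\text{ tame}\big]\le\e^{2\eta\beta}.
\]
It remains to show that $P(i\text{ wild})\le\e^{-k_0\beta}$. A $\frac12$-net of the unit sphere and \eqref{mgf} give $P(\|\psi\|_2>K)\le C_h\e^{\beta(1-K/2)}=C_h\e^{-(k_0+2)\beta}$.

For $\xi_i$ we use the concentration inequality \cite[Corollary~2]{R03}. It implies the following, with a universal constant $C$. If $Z=\sup_f|\int f\,(\d X-\lambda\,\d x)|$ for a countable family of functions on $i$ with $|f|\le b$ and $\lambda\int f^2\le v_0$, then
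\[
P\big(Z\ge2\E Z+C\sqrt{v_0z}+Cbz\big)\le\e^{-z},\qquad z>0.
\]
We take $f=(J(x-\cdot)-\Pi J(x-\cdot))\1_i$, so that $Z=\kappa\delta\xi_i$. By right-continuity, these functions are pointwise limits of a countable family with the same bounds, obtained from rational centres and slight dilations of $J$.

Here $b\le C$ and $v_0\le\kappa\omega(h)^2$, where $\omega(h)\to0$ as $h\to0$. The function $J$ is a mixture of indicators of balls, and balls form a Vapnik--Chervonenkis class. The maximal inequality for such classes \cite[Section~2.14]{VW96} bounds the expected supremum of $|X(U\cap i)-\lambda|U\cap i||$ over all balls $U$ by $C\sqrt\kappa$. The terms $\Pi J(x-\cdot)$ involve only the $h^{-d}$ pixel counts. Hence
\begin{equation}\label{noise}
\E\xi_i\le C_h/\sqrt\beta .
\end{equation}
Take $z=(k_0+2)\beta$. Outside an event of probability $\e^{-z}$, we get $\xi_i\le C_h/\sqrt\beta+C\omega(h)+C\delta\le\eta$.
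\end{proof}

For $\sigma\in\{0,1\}$, we call a cell $i$ \emph{$\sigma$-regular} if it is tame and
\[
\int_i\big(|\varphi-\sigma|+|\chi-\sigma|\big)\le\zeta,\qquad|s_i-(1-\sigma)|\le\zeta .
\]
Thus $\sigma=0$ stands for the free phase and $\sigma=1$ for the jammed phase. A $\sigma$-regular cell satisfies $|\Xi(i)-\sigma|\le2\zeta$. The \emph{energy} of a cell is
\[
E_i=\int_ie+\frac12\Big|s_i-\int_i(1-\chi)\Big|+\1\{i\text{ wild}\}.
\]
For $W\subset V$, let $\partial W$ be the set of cells within distance $2$ of both $W$ and $V\setminus W$, and put
\[
b_\sigma(W)=\zeta|\partial W|+\#\{i\in\partial W\colon i\text{ is not $\sigma$-regular}\}.
\]

\begin{lemma}\label{lem-cost}
Let $V=\Gamma\cup W_0\cup W_1$ be a partition, and write $b=b_0(W_0)+b_1(W_1)$. Then $|F_\Gamma(\varphi,\chi)-\int_\Gamma e|\le Cb$. For every law $\nu$,
\[
\Phi_t(\nu;\Gamma)\ge\frac{|\Gamma|}2+\nu\Big(\sum_{i\in\Gamma}E_i-Cb\Big)-C\big(\eta+|t-\tfrac12|\big)|\Gamma| .
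\]
\end{lemma}

\begin{proof}
Neighbours $i\in\Gamma$ and $j\in W_\sigma$ both lie in $\partial W_\sigma$. By \eqref{abound}, they contribute at most $C\zeta$ to the flux if both are $\sigma$-regular, and at most $C$ in any case. This gives the first assertion.

Lemma~\ref{lem-cell}(b), the independence of the cells under $P$, and the variational formula for the entropy yield
\[
\frac1\beta H(\nu_\Gamma|P_\Gamma)\ge\nu\Big(\frac12\int_\Gamma\varphi^2+k_0\#\{\text{wild cells in }\Gamma\}\Big)-C\eta|\Gamma| .
\]
By Lemma~\ref{lem-cell}(a),
\[
\frac{s_i}2\ge\frac12\int_i(1-\chi)+\frac12\Big|s_i-\int_i(1-\chi)\Big|-\eta-\1\{i\text{ has a wild neighbour}\}.
\]
The sum of the last indicators over $\Gamma$ is at most $3^d(b+\#\{\text{wild cells in }\Gamma\})$. Add the two bounds and use the first assertion. Replacing $\frac12$ by $t$ costs at most $C|t-\frac12|$ per cell.
\end{proof}

For bounds in the other direction, let $P^g$ be the Poisson law with intensity $\lambda+\kappa\delta g$. Uniformly over functions $g$ with a fixed bound on $\|g\|_\infty$,
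\begin{equation}\label{trial}
\Phi_t(P^g;W)\le\frac12\int_Wg^2+t\,|W\cap\{J*g<1+\eta\}|+o(1)|W| .
\end{equation}
The first term is the Taylor expansion of the entropy. The second follows from the Mecke formula and Chebyshev's inequality, since $Y(x)$ has mean $J*g(x)$ and variance at most $C/\beta$. Furthermore,
\begin{equation}\label{trialreg}
g=\sigma+\eta\text{ on }\Ncal_i\quad\Longrightarrow\quad P^g(i\text{ is $\sigma$-regular})=1-o(1).
\end{equation}
Indeed, $\psi\to\sigma+\eta$ on $\Ncal_i$ in probability. Also, \eqref{noise} remains valid on these cells, because the functions $f$ in its proof have mean zero. So $Y\to\sigma+\eta$ uniformly on $i$, in probability.

Taking $g=0$ and $g=1+\eta$ in \eqref{trial}, and $\Gamma=V$ in Lemma~\ref{lem-cost}, we find
\begin{equation}\label{fbounds}
f_n(t)\le\min\{t,\tfrac12\}+C\eta,\qquad f_n(t)\ge\tfrac12-C\big(\eta+|t-\tfrac12|\big).
\end{equation}

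\subsection{Comparing a region with the whole torus}

The errors in \eqref{fbounds} are of volume order, so we can afford them only near interfaces. In the bulk we must compare directly with the unknown number $f_n(t)$. We do so by cutting and pasting.

A \emph{patchwork} is built from a deterministic partition of $V$ and independent random configurations with laws $\nu_k$, called \emph{donors}. The donors may live on tori of other sizes. The $k$-th piece of the partition is filled with an integer translate of the $k$-th donor, restricted to a set $U_k$ of cells. The \emph{seam} $\Sigma$ consists of the cells whose neighbourhood is not copied as a whole from one donor. A seam cell is \emph{sound} if, for one value of $\sigma$, all its neighbours come from cells that are $\sigma$-regular in their donors.

\begin{lemma}[Repairing seams]\label{lem-repair}
By randomly adding points to the seam of a patchwork, one obtains a law $\nu'$ such that, for $t\in[0,1]$,
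\[
\Phi_t(\nu';V)\le\sum_k\Phi_t(\nu_k;U_k)+C\zeta|\Sigma|+C\,\E\,\#\{\text{unsound seam cells}\}.
\]
\end{lemma}

\begin{proof}
The patchwork has relative entropy $\sum_kH((\nu_k)_{U_k}|P_{U_k})$. To each seam cell with at most $\kappa(1+\delta)$ points, add $q=\lceil C_1\zeta\kappa\delta\rceil$ independent uniform points. The constant $C_1$ is chosen below.

If this operation is applied to $P$, the resulting density with respect to $P$ is at most
\[
1+\Big(\frac{1+2\delta}{1-\delta}\Big)^q\le\e^{C\zeta\beta}
\]
per seam cell. Here we used that the ratio of the Poisson probabilities of $k-q$ and $k$ points is at most $(k/\lambda)^q$. By the data-processing inequality, the operation raises the entropy of any law by at most $C\zeta\beta|\Sigma|$.

Adding points cannot turn a failure into a success. So $s_i$ is at most its value in the donor for $i\notin\Sigma$. For unsound seam cells we use $s_i\le C$. A sound cell with $\sigma=0$ ends up with at most $(1+\zeta)\kappa$ points, while its value in the donor is at least $1-\zeta$.

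On a sound cell with $\sigma=1$, tameness and regularity of the neighbours give $Y\ge1-C\zeta$ before the operation, with $C$ independent of $C_1$. Since $q\to\infty$, with probability $1-o(1)$ every subcube receives at least $qr_0^d/2$ new points. By \eqref{r0}, this raises $Y$ by at least $c_0r_0^dC_1\zeta/2$ throughout the cell. For large $C_1$, the cell then has no success.
\end{proof}

The next lemma is the key step. Its error is a small multiple of the boundary of $W$, whatever the size and shape of $W$, and whether or not the phase $\sigma$ is favoured at the parameter $t$.

\begin{lemma}\label{lem-collage}
Let $W\subset V$ and $\sigma\in\{0,1\}$. Suppose that, $\nu$-almost surely, at most $C_2\zeta|W|$ cells of $W$ are not $\sigma$-regular. Then, for $t\in[0,1]$,
\[
\Phi_t(\nu;W)\ge f_n(t)|W|-C(1+C_2)\,\nu\big(b_\sigma(W)\big).
\]
\end{lemma}

\begin{proof}
We may assume that $W\ne\emptyset$. Take independent samples $X_1,X_2,\dots$ of $\nu$ and independent uniform shifts $z_1,z_2,\dots\in(\Z/n\Z)^d$. For $j\in V$, let $k(j)$ be the first $k$ with $j\in W+z_k$. Fill the cell $j$ with the cell $j^*=j-z_{k(j)}$ of $X_{k(j)}$. Given the shifts, this is a patchwork.

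The cell $j^*$ is uniform on $W$, even conditionally on $k(j)$ and the earlier shifts. By \eqref{shearer},
\[
\sum_k\Phi_t(\nu;U_k)\le\sum_{j\in V}\big(\beta^{-1}H_{j^*}+t\,\nu(s_{j^*})\big).
\]
The right-hand side has mean $n^d\Phi_t(\nu;W)/|W|$.

For cells $j,j'$ within distance $2$, the event $k(j')<k(j)$ forces $(j')^*\in\partial W$. So it has probability at most $|\partial W|/|W|$, and $\E|\Sigma|\le Cn^d|\partial W|/|W|$.

An unsound seam cell has a neighbour $j$ such that $j^*$ is not $\sigma$-regular in its donor and $k(j')\ne k(j)$ for some $j'$ within distance $2$ of $j$. Fix $j$ and $j'$. There are two cases.
\begin{itemize}
\item If $k(j')>k(j)$, then $j^*\in\partial W$. The probability that $j^*$ is an irregular cell of $\partial W$ is at most $\nu(b_\sigma(W))/|W|$.
\item The event $k(j')<k(j)$ is determined by $k(j)$ and the earlier shifts. Given these, $j^*$ is irregular with probability at most $C_2\zeta$. This case has probability at most $C_2\zeta|\partial W|/|W|$.
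\end{itemize}
Apply Lemma~\ref{lem-repair} for fixed shifts, use $\Phi_t(\nu';V)\ge n^df_n(t)$, and average over the shifts. Multiplying by $|W|/n^d$ gives the claim.
\end{proof}

\subsection{Contours}

Let $Q(i)$ be the box of cells within distance $\ell$ of $i$. We call $i$ \emph{calm} if
\begin{equation}\label{calm}
\sum_{j\in Q(i)}E_j\le c_1\zeta^{1-1/d}\ell^{d-1}.
\end{equation}

\begin{lemma}\label{lem-calm}
For small $c_1=c_1(d,J)$ and large $\ell=\ell(\zeta)$, the right-hand side of \eqref{calm} is at least one, and the following holds. Each calm cell $i$ has a \emph{sign} $\sigma$ such that all but $\zeta|Q(i)|$ cells of $Q(i)$ are $\sigma$-regular. Neighbouring calm cells have the same sign.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-coercive}(a), at most $Cc_1\zeta^{1-1/d}\ell^{d-1}$ faces in $Q(i)$ separate cells with different values of $\sigma_j$. If a cubic box is split into two sets and the smaller has $k$ cells, then at least $ck^{1-1/d}$ faces separate them \cite{BL91}. For small $c_1$, the minority value of $\sigma_j$ thus occurs at most $\zeta|Q(i)|/2$ times.

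By Lemma~\ref{lem-coercive}(b), a cell $j$ is $\sigma_j$-regular if the energies in $\Ncal_j$ sum to at most $c\zeta^2$. This fails for at most $C_\zeta\ell^{d-1}$ cells of $Q(i)$, including those on its boundary. For large $\ell$, this number is below $\zeta|Q(i)|/2$. Finally, the boxes of neighbouring cells share most of their cells, and no cell is both $0$-regular and $1$-regular.
\end{proof}

We will use the following covering bound. If $D\subset V$ is a union of boxes of radius at least $\ell/2$, then
\begin{equation}\label{cover}
\#\{j\in D\colon j\text{ is calm with sign $\sigma$, but not $\sigma$-regular}\}\le C\zeta|D| .
\end{equation}
To see this, choose among these cells a maximal set with mutual distances greater than $\ell$. The boxes of radius $\ell/2$ around its elements are disjoint, and each contains at least $c\ell^d$ cells of $D$. So the set has at most $C|D|/\ell^d$ elements $i$. Their boxes $Q(i)$ cover all the cells in question, and Lemma~\ref{lem-calm} applies to each box.

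Small islands of the wrong phase have a positive density, so we cannot put all of them into the contours. We select only those that are too large or too numerous.

\begin{lemma}\label{lem-decomp}
One can assign to every configuration an integer $m\ge0$ and a partition $V=\Gamma\cup W_0\cup W_1$ with $|\Gamma|\le m$ and $\dist(W_0,W_1)>2$, such that for $\sigma=0,1$:
\begin{enumerate}
\item[(a)] at most $C\zeta|W_\sigma|$ cells of $W_\sigma$ are not $\sigma$-regular;
\item[(b)] $b_\sigma(W_\sigma)\le C\zeta m/\ell$;
\item[(c)] if $m\ge1$, then $\sum_{i\in\Gamma}E_i\ge\max\{1,c\zeta^{1-1/d}m/\ell\}$;
\item[(d)] for each $m\ge1$, at most $\e^{C_\zeta m}$ partitions occur.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Clusters.} Connectedness refers to the neighbour relation. Let $B$ be the set of cells that are not calm. The \emph{clusters} are the components of the $3\ell$-neighbourhood of $B$. A cluster is \emph{small} if it fits into a box of side $n/2$. Any other cluster has at least $n/2$ cells.

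We regard a small cluster as a subset of $\Z^d$. Its \emph{hull} is its union with the finite components of its complement. A cluster of size $k$ has a hull of size at most $k^d$. Two hulls are either nested or at distance greater than one, and a cluster inside a hull is small.

Since $d\ge2$, the cells outside a hull that are neighbours of it form a connected set \cite{T13}. These cells are calm, so they have a common sign. We call it the sign of the hull.

\emph{Labels.} Suppose that some clusters have been \emph{selected}, including all that are not small, and that no selected cluster lies in the hull of an unselected one. Let $U$ be the union of the selected clusters. Call an unselected cluster \emph{outermost} if it lies in the hull of no other unselected cluster.

Label the cells in the hull of an outermost cluster with the sign of that hull. All remaining cells outside $B\cap U$ are calm, and we label them with their own sign. Neighbouring labelled cells then have the same label. Let $V_\sigma$ be the set of cells of $V\setminus U$ with label $\sigma$.

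\emph{Selection.} First select the clusters that are not small. Then repeat the following step as long as possible. If, for some $\sigma$ and $k$, more than $\zeta k^{-d-2}|V_\sigma|$ outermost clusters have size $k$ and label $\sigma$, then select all of them and recompute the labels. Ties are broken by a fixed rule. At the end, put $m=|U|$. The hulls of the outermost clusters with label $\sigma$ then have total size at most
\begin{equation}\label{hulls}
\sum_{k\ge1}k^d\,\zeta k^{-d-2}|V_\sigma|\le2\zeta|V_\sigma| .
\end{equation}

\emph{Counting.} Record each selected cluster together with the signs of the cells adjacent to it. At every stage of the iteration, the record determines $V_0$ and $V_1$, except that one bit is needed if $U=\emptyset$. There are at most $\e^{Ck}$ records of a cluster of size $k$ through a given cell. A cluster of size $k$ that is not small can therefore be recorded in at most $(2k)^d\e^{Ck}$ ways. Given the past, a step that selects $q$ clusters of size $k$ and label $\sigma$ has at most
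\[
\binom{|V_\sigma|}q\e^{Ckq}\le(\e k^{d+2}/\zeta)^q\e^{Ckq}\le\e^{C_\zeta kq}
\]
outcomes.

Give each step the weight $\e^{-C'_\zeta x}$, where $x$ is the number of cells it selects. The clusters that are not small count as one step each. For large $C'_\zeta$, the weights of all possible next steps sum to at most $\frac12$. So the weights of all histories sum to at most $4$, and there are at most $4\e^{C'_\zeta m}$ outcomes $(U,V_0,V_1)$ with $|U|=m$.

\emph{The partition.} For an integer $r\in[\ell/2,\ell]$, put $W_\sigma=\{j\colon\dist(j,V_\sigma)\le r\}$, and let $\Gamma\subset U$ be the remaining set. The cells of $B\cap U$ are at distance more than $3\ell$ from $V\setminus U$. Hence all cells within distance $4$ of $W_\sigma$ have the label $\sigma$. This gives $\dist(W_0,W_1)>4$. It also shows that $\partial W_\sigma$ consists of calm cells of sign $\sigma$ in the layer
\[
\{j\in U\colon|\dist(j,V\setminus U)-r|\le2\}.
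\]
Each cell lies in at most five of these layers. By \eqref{cover} for $D=U$, some $r$ satisfies (b), and we take the first such $r$. There are at most $\ell$ choices, so (d) follows.

Each cell of $W_\sigma$ is calm with sign $\sigma$, or lies in a hull counted in \eqref{hulls}. Thus \eqref{cover} for $D=W_\sigma$ gives (a).

For (c), take a maximal subset of $B\cap U$ with mutual distances greater than $2\ell$. It has at least $m/(10\ell+1)^d$ elements $i$. Their boxes $Q(i)$ are disjoint, lie in $\Gamma$, and violate \eqref{calm}.
\end{proof}

\subsection{The contour estimate}

Define the \emph{cost} of a configuration as $\Ccal=\sum_{i\in\Gamma}E_i$. It is zero if $m=0$ and at least one otherwise. By Lemma~\ref{lem-decomp}(c), the boundary errors are a small fraction of the cost:
\begin{equation}\label{gain}
\zeta m/\ell\le C\zeta^{1/d}\,\Ccal .
\end{equation}

\begin{prop}\label{prop-peierls}
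For $|t-\frac12|\le\sqrt\eta$ and all $x\ge0$,
\begin{equation}\label{peierls}
\mu_t(\Ccal\ge x)\le\exp\{-(1-C\zeta^{1/d})\beta x\}.
\end{equation}
Moreover, each configuration has a $C$-bounded admissible pair $(\widetilde\varphi,\widetilde\chi)$ with
\begin{equation}\label{clean}
F(\widetilde\varphi,\widetilde\chi)\le(1+C\zeta^{1/d})\,\Ccal .
\end{equation}
With at most $C\zeta n^d+C_\zeta\Ccal$ exceptions, every cell is $\sigma$-regular for some $\sigma$ and has $\widetilde\chi\equiv\sigma$. If $\Ccal=0$, then $\widetilde\chi$ is constant.
\end{prop}

\begin{proof}
Let $x>0$, and fix $m\ge1$ and a partition. Let $G$ be the event that Lemma~\ref{lem-decomp} returns these data and that $\Ccal\ge x$. Suppose that $\mu_t(G)>0$ and put $\nu=\mu_t(\,\cdot\mid G)$. By \eqref{gibbs} and superadditivity,
\[
-\frac1\beta\log\mu_t(G)\ge\big[\Phi_t(\nu;\Gamma)-f_n(t)|\Gamma|\big]+\sum_{\sigma}\big[\Phi_t(\nu;W_\sigma)-f_n(t)|W_\sigma|\big].
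\]
Use Lemma~\ref{lem-cost} and \eqref{fbounds} for the first bracket, and Lemma~\ref{lem-collage} for the others. Since $\sqrt\eta=\zeta/\ell$, the right-hand side is at least $\nu(\Ccal)-C\zeta m/\ell$. By \eqref{gain}, this is at least
\[
(1-C\zeta^{1/d})x+\zeta m/\ell .
\]
Sum over the partitions and over $m$. For large $\beta$ we have $\sum_{m\ge1}\e^{C_\zeta m-\beta\zeta m/\ell}\le1$, which proves \eqref{peierls}.

For the second part, take the pair that equals $(\varphi,\chi)$ on $\Gamma$ and $(\sigma,\sigma)$ on $W_\sigma$. By Lemma~\ref{lem-cost}, its value of $F$ is at most $\Ccal+C\zeta m/\ell$.

A deficit can occur only in a cell with neighbours both in some $W_\sigma$ and in $\Gamma$. All neighbours of such a cell lie in $\partial W_\sigma$. Suppose that they are all $\sigma$-regular. Then the deficit is at most $C\zeta$ if $\sigma=1$. If $\sigma=0$, it vanishes, because $J*\varphi\le C\zeta$ and hence $\chi=0$ on the cell. In any case, the deficit is at most $C$. So the deficits sum to at most $C\zeta m/\ell$, and \eqref{deficit} and \eqref{gain} give \eqref{clean}.

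The remaining assertions follow from Lemma~\ref{lem-decomp}(a) and $|\Gamma|\le m\le C_\zeta\Ccal$.
\end{proof}

\section{Conditioning and optimizing}\label{sec-cond}

\subsection{The two phases}\label{sec-phases}

We still consider one slot, and write $\bar s$ for the average of the $s_i$. Let $\Omega_\sigma$ be the event that all but $C\zeta n^d$ cells are $\sigma$-regular, with $C$ from Proposition~\ref{prop-peierls}. On this event, $|\bar s-(1-\sigma)|\le C\zeta$. The proposition gives
\[
\mu_t(\Omega_0\cup\Omega_1)\ge\mu_t(\Ccal=0)\ge1-\e^{-\beta/2},\qquad|t-\tfrac12|\le\sqrt\eta .
\]
Let $t_\pm=\frac12\pm\sqrt\eta$. The density of $\mu_t$ with respect to $\mu_{1/2}$ is
\[
\exp\big\{\beta n^d\big(f_n(t)-f_n(\tfrac12)-(t-\tfrac12)\bar s\big)\big\}.
\]
By \eqref{fbounds}, both $\mu_{t_+}(\Omega_0)$ and $\mu_{t_-}(\Omega_1)$ are at most $\e^{-\beta n^d\sqrt\eta/2}$. By continuity, there is $t_n\in[t_-,t_+]$ with
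\[
\mu_{t_n}(\Omega_0)=\mu_{t_n}(\Omega_1)\ge\tfrac13 .
\]

Put $\mu_n^\sigma=\mu_{t_n}(\,\cdot\mid\Omega_\sigma)$. This law is invariant under integer shifts. So each cell is $\sigma$-regular with probability at least $1-C\zeta$. Average \eqref{shearer}, for the whole torus, over the translates of a set $W$. With \eqref{gibbs}, this gives
\begin{equation}\label{phase}
\Phi_{t_n}(\mu_n^\sigma;W)\le|W|\Big(f_n(t_n)+\frac{\log3}{\beta n^d}\Big),\qquad W\subset V .
\end{equation}
Define the affine function
\[
I_n(v)=\beta\big(f_n(t_n)-t_n(1-v)\big).
\]
By \eqref{fbounds}, $|I_n(v)-\beta v/2|\le C\zeta\beta$.

\begin{lemma}\label{lem-cauchy}
On $[C\zeta,1-C\zeta]$, the functions $I_n$ converge to an affine function $I_\infty$, and $|I_n-I_\infty|\le C\zeta\beta/n$.
\end{lemma}

\begin{proof}
Let $n,n'$ be large and $k=\min\{n,n'\}$. Divide $T_{n'}$ into boxes with sides between $k/4$ and $k/2$. Fill them with pieces of independent samples of $\mu_n^\sigma$. The seam has at most $C(n')^d/k$ cells, and each is unsound with probability at most $C\zeta$. Lemma~\ref{lem-repair}, \eqref{gibbs} and \eqref{phase} give
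\[
f_{n'}(t_{n'})\le f_n(t_n)+(t_{n'}-t_n)\,\mu_n^\sigma(\bar s)+C\zeta/k .
\]
The number $1-v$ lies between $\mu_n^1(\bar s)$ and $\mu_n^0(\bar s)$. So the inequality also holds with $1-v$ in place of $\mu_n^\sigma(\bar s)$. This means that $I_{n'}(v)\le I_n(v)+C\zeta\beta/k$. Now exchange $n$ and $n'$.
\end{proof}

\subsection{Adjusting the number of successes}\label{sec-adjust}

From now on we consider all $N$ slots. Sums and averages run over all $Nn^d$ cells, and $\mu=\mu_{t_n}^{\otimes N}$. The event $\Omega_\sigma$ now means that the previous event occurs in every slot. For any event $G$,
\begin{equation}\label{untilt}
\P(G\cap B_n(v))=\e^{-Nn^dI_n(v)}\,\mu\Big(\e^{\beta t_nNn^d(\bar s-(1-v))}\,\1_{G\cap\{\bar s\le1-v\}}\Big).
\end{equation}
For a lower bound, the number of successes must be very close to its allowed maximum. Let $C_3$ bound the change of $\sum_is_i$ caused by altering one cell, and put
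\[
\Wcal=\Big\{(1-v)Nn^d-C_3\le\sum_is_i\le(1-v)Nn^d\Big\}.
\]
Then
\begin{equation}\label{sandwich}
\e^{-C_3\beta}\mu(\Wcal)\le\e^{Nn^dI_n(v)}\,\P(B_n(v))\le1 .
\end{equation}

\begin{lemma}\label{lem-tune}
{\rm(a)} For $v\in[C\zeta,1-C\zeta]$, we have $\mu(\Wcal)\ge\exp\{-C_N\beta n^{d-1}\}$.

{\rm(b)} Fix $v\in(0,1)$ and a sufficiently small $\gamma>0$. For small $\zeta$ and large $n$,
\[
\mu(\Wcal)\ge\exp\{-C_{N,v}\gamma^{1-1/d}\beta n^{d-1}\}\,\mu(1-v\le\bar s\le1-v+\gamma).
\]
\end{lemma}

\begin{proof}
We start with (b). Let $X$ lie in the event on the right and let $X'\in\Omega_1$. Put $k=\lceil(4\gamma N/(1-v))^{1/d}n\rceil<n$. By averaging, some slot contains a box $Q$ of side $k$ with
\[
\sum_{i\in Q}\big(s_i(X)-s_i(X')\big)\ge(1-v)k^d/2\ge2\gamma Nn^d .
\]
Exchange the contents of $X$ and $X'$ in $Q$, cell by cell in lexicographic order. At the end, the first configuration has $\sum_is_i\le(1-v-\gamma)Nn^d+Ck^{d-1}<(1-v)Nn^d$. So it lies in $\Wcal$ at some stage.

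The set exchanged up to that stage is one of at most $Nn^{2d}$ sets, and its boundary has at most $Ck^{d-1}$ cells. Exchanging a fixed such set preserves $\P\otimes\P$ and changes $\sum_i(s_i(X)+s_i(X'))$ by at most $Ck^{d-1}$. Hence
\[
\mu(1-v\le\bar s\le1-v+\gamma)\,\mu(\Omega_1)\le Nn^{2d}\,\e^{C\beta k^{d-1}}\mu(\Wcal).
\]
Since $\mu(\Omega_1)\ge3^{-N}$, this proves (b). For (a), start from $X\in\Omega_0$ and exchange all cells, slot after slot.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-volume}]
Take $\zeta$ small compared with $\eps$. By \eqref{sandwich} and Lemma~\ref{lem-tune}(a), the limit $I(v)$ exists and equals $I_\infty(v)$. The other assertions follow from Section~\ref{sec-phases}.
\end{proof}

Lemma~\ref{lem-cauchy} now gives $Nn^d|I_n(v)-I(v)|\le CN\zeta\beta n^{d-1}$. It therefore suffices to prove Theorem~\ref{thm-surface} with $I_n$ in place of $I$.

\subsection{The lower bound}\label{sec-lower}

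Fix $\eps'>0$. We show that, for small $\zeta$,
\begin{equation}\label{lower}
\P(B_n(v))\ge\exp\big\{-Nn^dI_n(v)-(\tau\Pcal_N(v)+\eps')\beta n^{d-1}\big\}.
\end{equation}

For small $\gamma$, there is a polyhedral set $D$ with $v-\frac23\gamma<|D|/N<v-\frac13\gamma$ and $\tau\Per(D)\le\tau\Pcal_N(v)+\eps'/5$. We also require $C_{N,v}\gamma^{1-1/d}\le\eps'/5$ in Lemma~\ref{lem-tune}(b). Take $L$ and $g_n$ from Proposition~\ref{prop-gamma}(b), with accuracy $\eps'/5$. All these choices are made before that of $\zeta$.

Let $\Gamma$ be the set of cells within distance $L+5$ of a cell that meets the boundary of $nD$. Then $|\Gamma|\le C_{D,L}n^{d-1}$. Let $W_1$ and $W_0$ be the sets of remaining cells inside and outside $nD$. In each slot, form the patchwork with the donor $P^{g_n+\eta}$ on $\Gamma$ and the donor $\mu_n^\sigma$ on $W_\sigma$. By \eqref{trialreg}, each seam cell is unsound with probability at most $C\zeta$. Repair the seams by Lemma~\ref{lem-repair}, and let $\nu'$ be the product of the resulting laws over the slots.

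We estimate the donors by \eqref{phase} on $W_0$ and $W_1$, and by \eqref{trial} on $\Gamma$. Both $t_n$ and $f_n(t_n)$ are within $C\zeta$ of $\frac12$. With \eqref{gibbs}, this gives
\begin{align*}
\frac1\beta H(\nu'|\mu)&\le\frac12\int_\Gamma\big(g_n^2-\1\{J*g_n\ge1\}\big)+C_{D,L}\,\zeta n^{d-1}+\frac{N\log3}\beta\\
&\le\big(\tau\Pcal_N(v)+\tfrac35\eps'\big)n^{d-1}.
\end{align*}

Under $\nu'$ we have almost surely $|\bar s-(1-|D|/N)|\le C\zeta+C_{D,L}/n$. So $\nu'$ is concentrated on the event $\{1-v\le\bar s\le1-v+\gamma\}$. This event therefore has $\mu$-probability at least $\e^{-H(\nu'|\mu)}$. Lemma~\ref{lem-tune}(b) and \eqref{sandwich} yield \eqref{lower}.

\subsection{The upper bound and the shape}\label{sec-upper}

We complete the proofs of Theorems~\ref{thm-surface} and~\ref{thm-shape}. Abbreviate $\tau_*=\tau\Pcal_N(v)$. Take $\gamma\le\eps$ from Proposition~\ref{prop-gamma}(a), with accuracy $\eps/4$ and with $M$ as in Proposition~\ref{prop-peierls}. We use \eqref{lower} with $\eps'=\gamma/4$.

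Let $\Ccal$ now be the sum of the costs of the slots. By \eqref{peierls} and the exponential Chebyshev inequality,
\begin{equation}\label{sumcost}
\mu(\Ccal\ge x)\le C_{\zeta,N}\exp\{-(1-C\zeta^{1/d})\beta x\}.
\end{equation}
Put $G_0=\{|\bar s-(1-v)|\le\zeta\}$. By \eqref{untilt}, every event $G$ satisfies
\begin{equation}\label{upper}
\e^{Nn^dI_n(v)}\,\P(G\cap B_n(v))\le\mu(G\cap G_0)+\e^{-\beta\zeta n^d/4}.
\end{equation}
For large $n$, the last term is negligible on the scale $\beta n^{d-1}$.

Consider the event
\[
G_1=G_0\cap\{\Ccal\le(\tau_*+\gamma/2)n^{d-1}\}.
\]
On $G_1$, Proposition~\ref{prop-peierls} has at most $CN\zeta n^d$ exceptional cells when $n$ is large. So the mean of $\widetilde\chi$ is within $C\zeta\le\gamma$ of $v$. Also, $F(\widetilde\varphi,\widetilde\chi)\le(\tau_*+\gamma)n^{d-1}$ for small $\zeta$. Proposition~\ref{prop-gamma}(a) and \eqref{clean} show that, on $G_1$,
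\begin{equation}\label{onG1}
\Ccal\ge(\tau_*-\eps/2)n^{d-1}\qquad\text{and}\qquad\int|\widetilde\chi-\1_{nD}|\le\eps n^d/4
\end{equation}
for some optimal region $D$.

The first inequality in \eqref{onG1} trivially holds on $G_0\setminus G_1$ as well. Hence \eqref{sumcost} and \eqref{upper} give
\[
\P(B_n(v))\le\exp\big\{-Nn^dI_n(v)-(\tau_*-\tfrac34\eps)\beta n^{d-1}\big\}.
\]
Together with \eqref{lower}, this proves Theorem~\ref{thm-surface}.

Next, apply \eqref{upper} and \eqref{sumcost} to the complement of $G_1$, and divide by \eqref{lower}. For small $\zeta$, we obtain
\[
\P(G_1^{\rm c}\mid B_n(v))\le\e^{-\gamma\beta n^{d-1}/8}.
\]
On $G_1$, each non-exceptional cell is regular with the sign given by $\widetilde\chi$. By \eqref{onG1}, this sign differs from the one in Theorem~\ref{thm-shape} for at most $\eps n^d/2$ cells. This proves \eqref{shape}.

For \eqref{attempts}, note that on $G_1$ the non-exceptional cells contribute $(v+O(\zeta))Nn^d$ to the total mass of $\Xi$. It remains to control the exceptional cells. Let $U$ be a fixed set of at most $CN\zeta n^d$ cells, and put $a=\zeta^{-1/2}$. As in \eqref{mgf}, $\log\E\,\e^{\pm\beta a\Xi(U)}\le\beta a^2|U|$. Thus, for small $\zeta$,
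\[
\P\big(|\Xi(U)|>\eps Nn^d/2\big)\le2\exp\{-\beta Nn^d(a\eps/2-C)\}\le\e^{-3\beta Nn^d}.
\]
There are at most $2^{Nn^d}$ such sets, and $\P(B_n(v))\ge\e^{-\beta Nn^d}$ by \eqref{lower}. So the conditional probability that some such set has $|\Xi(U)|>\eps Nn^d/2$ is at most $\e^{-\beta Nn^d}$. This proves \eqref{attempts} and Theorem~\ref{thm-shape}.

Every lower bound on $n$ used above depends only on $d$, $J$, $N$, $v$ and $\eps$, as claimed in the two theorems.\qed

\subsection{Optimizing the load}\label{sec-opt}

We prove Lemma~\ref{lem-opt}. Let
\[
q(\lambda)=\P\Big(J(0)+\sum_{y\in X}J(y)>\kappa\Big),
\]
which is non-decreasing in $\lambda$. The sum has mean $\lambda$ and variance $\lambda\|J\|_2^2$. By the Mecke formula, the expected throughput per slot and unit volume is $\lambda(1-q(\lambda))$. So $\lambda_*$ minimizes the loss
\[
R(\lambda)=\kappa-\lambda+\lambda q(\lambda).
\]

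For $a>0$, put $\lambda_a=\kappa-a\|J\|_2\sqrt{\kappa\log\kappa}$. The moderate-deviation principle for sums of independent variables \cite[Theorem~3.7.1]{DZ10} gives $q(\lambda_a)=\kappa^{-a^2/2+o(1)}$.

If $a>1$, then $R(\lambda_a)\sim\kappa-\lambda_a$. Since $R(\lambda)\ge\kappa-\lambda$, we obtain
\[
\kappa-\lambda_*\le R(\lambda_*)\le(1+o(1))\|J\|_2\sqrt{\kappa\log\kappa}.
\]

If $a<1$, then every $\lambda\ge\lambda_a$ has a larger loss:
\begin{itemize}
\item On $[\lambda_a,\kappa]$, we have $R(\lambda)\ge\lambda_aq(\lambda_a)=\kappa^{1-a^2/2+o(1)}$.
\item On $[\kappa,\frac32\kappa]$, the central limit theorem gives $q(\lambda)\ge\frac12-o(1)$, so $R(\lambda)\ge\kappa/5$.
\item For $\lambda\ge\frac32\kappa$, Chebyshev's inequality bounds the throughput by a constant.
\end{itemize}
Hence $\lambda_*<\lambda_a$ for large $\kappa$, which completes the proof.\qed

\end{document}
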